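# Soft Hashing of the High-Dimensional Gaussian Kernel Takes exp(Θ(ε^{-1/4})) Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni and Indyk obtain low-dimensional kernel maps from hash functions whose collision probability is within $\epsilon$ of the kernel. For the Gaussian kernel they stop at $\epsilon=0.16$, and ordinary hashing cannot make the error vanish. We determine the cost of removing this barrier by *soft* hashing, in which a point goes to at most $s$ buckets with weights in $[0,1]$. For error $\epsilon$ on all of $\mathbb R^d$, with $d\ge1/\epsilon$, the optimal $s$ is $\exp(\Theta(\epsilon^{-1/4}))$ as $\epsilon\to0$. It is attained by an explicit family that takes $O(d/\epsilon)+\exp(O(\epsilon^{-1/4}))$ real operations per point. For smaller $d$, the optimal $\log s$ is $d^{1/4}$ up to factors polylogarithmic in $1/\epsilon$.

Consequently, for $d\ge 1/\epsilon$, nonnegative random feature maps for the Gaussian kernel with error and failure probability $\epsilon$ have optimal dimension $\exp(\Theta(\epsilon^{-1/4}))$. The lower bounds assume that both points are hashed by the same map. We show that with two different maps, polynomially many buckets in $1/\epsilon$ suffice.

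## 1 Introduction

Many kernel algorithms become faster once the kernel $K$ on a data space $\mathcal S$ is replaced by an explicit scalar product. One looks for a random map $F:\mathcal S\to\mathbb R^k$ such that $F(x)\cdot F(y)$ is within $\epsilon$ of $K(x,y)$ with probability $1-\delta$. Andoni and Indyk [2] showed that it is enough to find a family of *$\epsilon$-approximate kernel hash functions* (KHF), that is, a random $h$ with $|\Pr[h(x)=h(y)]-K(x,y)|\le\epsilon$. They give such families, for every $\epsilon>0$, for the Laplacian, Jaccard and geodesic kernels.

The exception on their list is the Gaussian kernel $G(x,y)=e^{-\|x-y\|^2}$. They reach arbitrary accuracy only for a substitute, the "near-Gaussian" kernel, in time $2^{\tilde O(1/\epsilon^2)}$. For $G$ itself their error is $0.16$.

A constant error is unavoidable. As Charikar [4] observed, $\Pr[h(x)\ne h(y)]$ obeys the triangle inequality. On five collinear points with spacing $0.3$, this gives $1-e^{-1.44}-\epsilon\le4(1-e^{-0.09}+\epsilon)$, so $\epsilon>0.083$.

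A natural remedy is to let a point fall into several buckets, with nonnegative weights. We ask how many buckets are needed for error $\epsilon$. Up to polynomial factors, this is the same as asking for the dimension of a *nonnegative* map $F$. Such maps never produce a negative kernel estimate, which matters when one divides by a sum of estimates, as in linear attention [5].

**Related work.** With signs allowed, the Fourier features of Rahimi and Recht [15] give $k=O(\epsilon^{-2}\log(1/\delta))$ for $G$. That the triangle inequality rules out exact hashing of $G$ is noted in [9, 7].

To get around it, Kapralov et al. [9] attach weights to the cells of a random grid, and obtain spectral approximations of smooth kernels. For every smooth bucket shape, their bound on the number of repetitions is exponential in $d$. Choromanski et al. [5] give unbiased positive features for $G$, with worst-case variance $e^{\Theta(R^2)}$ on a ball of large radius $R$. The variants in [12] reduce the variance, but it still depends on the scale of the data. Our main upper bound depends on neither $d$ nor $R$. We know of no earlier lower bound for nonnegative features of $G$ that is superpolynomial in $1/\epsilon$.

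Several of our tools are borrowed. Averaging over noise and passing to the spectrum is the method of O'Donnell, Wu and Zhou [14]. Applying Bochner's formula to the logarithm of a positive function is familiar from Li and Yau [11]. Our main construction uses spherical filters indexed by a product code, as in [3], and compresses a tensor product along a binary tree, as in [1]. Spreading the squared weights over many orders of magnitude is the idea behind embezzling states [6].

**Our contribution.** Let $s(d,\epsilon)$ be the least number of buckets per point with which $G$ can be approximated to within $\epsilon$ on all of $\mathbb R^d$ (Definition 2.1).

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $0<\epsilon<1/2$,*
$$c\min\{d,1/\epsilon\}^{1/4}-C\ \le\ \ln s(d,\epsilon)\ \le\ C\min\Big\{\epsilon^{-1/4},\ \ d^{1/4}\ln\tfrac1\epsilon+\ln^{3/2}\tfrac1\epsilon\Big\}.$$
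*The first upper bound is attained by functions that can be sampled and evaluated in time $O(d/\epsilon)+\exp(O(\epsilon^{-1/4}))$.*

Thus, in high dimension, the best error achievable with $s$ buckets is $\Theta(1/\log^4s)$ as $s\to\infty$. The lower bound is Theorem 2.4. It holds already on a finite grid of diameter $\mathrm{poly}(1/\epsilon)$, so it also applies to families that may depend on the data. The upper bounds are Lemmas 2.5 and 2.6. Lemma 2.7 shows that $\epsilon^{-O(1)}$ buckets suffice if $x$ and $y$ may be hashed by different maps.

Here is the intuition for the exponent. In high dimension, the Gaussian kernel forces the weight of a bucket, as a function of $x$, to be nearly an eigenfunction of the Laplace operator. With $s$ buckets, the logarithms of the significant weights lie in a window of length $L\approx\log s$. Confining a positive function to such a window spreads its spectrum by about $L^{-2}$. The mean of this perturbation can be absorbed into the bandwidth of the kernel, but its variance $L^{-4}$ cannot.

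We do not determine the constant in the exponent, nor the best error of ordinary hashing between $0.083$ and $0.16$.

## 2 Approximate Kernels from Soft Hashing

In this section we define soft hashing, relate it to kernel maps, prove the lower bound, and describe the matching families. Running times count operations on real numbers, including elementary functions and uniform or Gaussian sampling. Numbers that depend only on $\epsilon$ are treated as precomputed.

### 2.1 Definition

An ordinary hash value can be viewed as a vector with a single coordinate equal to $1$. The collision probability is then an expected scalar product. We allow several nonzero coordinates, with fractional values.

**Definition 2.1.** *A family of $\epsilon$-approximate* soft *$K$-kernel hash functions with $s$ buckets is a distribution over maps $h:\mathcal S\to[0,1]^U$, for some set $U$, such that every vector $h(x)$ has at most $s$ nonzero coordinates and, for all $x,y\in\mathcal S$,*
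$$\big|\mathbb E[h(x)\cdot h(y)]-K(x,y)\big|\le\epsilon .$$

The KHF of [2] are the case of one bucket of weight $1$. Some bound on the weights is needed, since otherwise one feature of [5], with unbounded variance, would qualify. The particular bound is a normalization: a bucket with weights up to $B$ can be split into $\lceil B^2\rceil$ buckets with weights up to $1$.

### 2.2 Kernel maps from soft kernel hash functions

The first part of the next lemma is the analogue of Lemma 2.2 in [2]. The second part is a converse.

**Lemma 2.2.** *Let $K$ take values in $[0,1]$, with $K(x,x)=1$, and let $0<\epsilon,\delta<1$.*

*(i) An $\epsilon$-approximate soft family with $s$ buckets yields a random map $F:\mathcal S\to[0,\infty)^k$, with $k=O(s^6\epsilon^{-3}\log(2/\delta))$, such that each pair $x,y$ satisfies $|F(x)\cdot F(y)-K(x,y)|\le3\epsilon$ with probability at least $1-\delta$.*

*(ii) Suppose $F:\mathcal S\to[0,\infty)^k$ is a random map such that each pair $x,y$, including $x=y$, satisfies $|F(x)\cdot F(y)-K(x,y)|\le\epsilon$ with probability at least $1-\epsilon$. Then there is a $5\epsilon$-approximate soft family with $k$ buckets.*

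*Proof.* (i) Send the buckets of $h$ to $\lceil s^2/\epsilon\rceil$ coordinates, uniformly and pairwise independently, and add the weights that land together. The resulting scalar product lies in $[0,s^2]$, and its expectation has grown by at most $\epsilon$. Concatenate $O(s^4\epsilon^{-2}\log(2/\delta))$ independent copies, normalize, and apply Hoeffding's inequality.

(ii) Take $h(x)=F(x)/\max\{1,\|F(x)\|\}$. With probability at least $1-3\epsilon$, the guarantee holds for $(x,x)$, $(y,y)$ and $(x,y)$, and then $|h(x)\cdot h(y)-K(x,y)|\le2\epsilon$. Otherwise the error is at most $1$. □

With Theorem 1.1, this gives the dimension $\exp(\Theta(\epsilon^{-1/4}))$ stated in the abstract.

### 2.3 A lower bound for the Gaussian kernel

Let $\Omega$ be a finite set with positive weights. We consider functions on $\mathbb R^D\times\Omega$, with norms taken in the product of Lebesgue measure and these weights. Derivatives act on the first variable, and
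$$P_\tau f(x,\omega)=\mathbb E f(x+\sqrt{2\tau}Z,\omega),\qquad Z\sim N(0,I_D),$$
is the heat semigroup $e^{\tau\Delta}$. The main step is a dimension-free limit on how close a positive function can be to an eigenfunction.

**Lemma 2.3.** *Let $f:\mathbb R^D\times\Omega\to[0,1]$ be measurable, compactly supported and not almost everywhere zero. Put $u=P_1f$, $M=\|u\|_1/\|u\|_2^2$ and $L=2\ln M+100$. Then*
$$\|\Delta u+u\|_2\ \ge\ \frac{\|u\|_2}{200L^2}.$$

*Proof.* Discard those $\omega$ for which $f(\cdot,\omega)$ vanishes almost everywhere. Then $0<u\le1$, so $M\ge1$ and $L\ge100$. Write $\mathbb E_u[\phi]=\int\phi u^2/\int u^2$, and define
$$v=\ln u,\qquad a=\|\nabla v\|^2,\qquad W=a-1,\qquad R=\frac{\Delta u+u}{u}=\Delta v+a+1 .$$
Let $\theta=(\mathbb E_uR^2)^{1/2}$ and $\sigma=(\mathbb E_uW^2)^{1/2}$. We assume that $\theta<1/(200L^2)$ and derive two incompatible bounds on $\sigma$.

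*Identities.* The operator $\mathcal L=\Delta+2\nabla v\cdot\nabla$ satisfies
$$\mathbb E_u[\phi_1\mathcal L\phi_2]=-\mathbb E_u[\nabla\phi_1\cdot\nabla\phi_2]=\mathbb E_u[\phi_2\mathcal L\phi_1].\tag{1}$$
There are no boundary terms in our uses of (1). Indeed, $v+\|x\|^2/4$ is the log-Laplace transform of a compactly supported measure, so its derivatives of each positive order are bounded. Hence $u$ has Gaussian decay, and all the functions below grow at most polynomially.

We have $\mathcal Lv=R+W$, so for smooth $\psi$,
$$\mathcal L\psi(v)=\psi'(v)(R+W)+\psi''(v)a.\tag{2}$$
Bochner's formula reads $\frac12\Delta a=\|\nabla^2v\|_F^2+\nabla v\cdot\nabla\Delta v$. Substituting $\Delta v=R-a-1$ gives
$$\mathcal LW=2\|\nabla^2v\|_F^2+2\nabla v\cdot\nabla R\ \ge\ 2\nabla v\cdot\nabla R.\tag{3}$$

*Small values of $u$ are negligible.* We use Hamilton's estimate $a\le|v|$ [8], which has a short proof here. Fix $(x,\omega)$, reweight the law of $Z$ by $f(x+\sqrt2Z,\omega)/u$, and let $b$ be the mean of the reweighted law. Then $\nabla v=b/\sqrt2$. Jensen's inequality and $f\le1$ give $e^{\|b\|^2}\le\mathbb E[e^{b\cdot Z}]/u=e^{\|b\|^2/2}/u$, which is the estimate.

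Let $\chi$ be the indicator of $\{v<-L\}$. On this set, each of $a$, $W^2$ and $|W|a$ is at most $v^2$, and $uv^2\le L^2e^{-L}$. Therefore
$$\mathbb E_u[\chi a],\ \ \mathbb E_u[\chi W^2],\ \ \mathbb E_u[\chi|W|a]\ \le\ ML^2e^{-L}\le L^2e^{-L/2}\le L^{-4}.\tag{4}$$

Fix a smooth $\psi$ on $(-\infty,0]$ that equals $-v$ on $[-L,0]$, is constant below $-L-2$, and satisfies $-1\le\psi'\le0$ and $|\psi''|\le1$. In particular $0\le\psi\le2L$. Below, $\psi$ and its derivatives are evaluated at $v$.

*A lower bound on $\sigma$.* By (1), $\mathbb E_u[R+W]=\mathbb E_u[\mathcal Lv]=0$, so $\mathbb E_ua\ge1-\theta$. By (1) and (4),
$$2L(\theta+\sigma)\ge\mathbb E_u[\psi\,\mathcal Lv]=-\mathbb E_u[\psi'a]\ge1-\theta-L^{-4}.$$
With the assumption on $\theta$, this yields
$$\sigma\ge\frac1{4L}.\tag{5}$$

*An upper bound on $\sigma$.* Multiply (3) by $\psi\ge0$ and average. Apply (1) and (2) to $\psi$ on the left, and to an antiderivative of $\psi$ on the right. The result is
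$$\mathbb E_u\big[W\big(\psi'(R+W)+\psi''a\big)\big]\ \ge\ -2\,\mathbb E_u\big[R\big(\psi(R+W)+\psi'a\big)\big].$$
Rearranging,
$$-\mathbb E_u[\psi'W^2]\le\mathbb E_u[\psi'WR]+\mathbb E_u[\psi''Wa]+2\mathbb E_u[\psi R(R+W)]+2\mathbb E_u[\psi'Ra].$$
By (4), the left side is at least $\sigma^2-L^{-4}$. By Cauchy–Schwarz and (4), the four terms on the right are at most $\theta\sigma$, $L^{-4}$, $4L\theta(\theta+\sigma)$ and $2\theta(1+\sigma)$. Hence
$$\sigma^2\le2L^{-4}+2\theta+(4L+3)\theta\sigma+4L\theta^2 .$$
By (5), $L\ge100$ and $\theta<1/(200L^2)$, these last four terms are at most $0.01\sigma^2$, $0.16\sigma^2$, $0.1\sigma^2$ and $0.01\sigma^2$. Since $0<\sigma<\infty$, this is a contradiction. □

**Theorem 2.4.** *Let $0<\epsilon<1$ and $D=\lfloor\min\{d,1/\epsilon\}\rfloor$. Let $\Gamma\subset\mathbb R^D\subseteq\mathbb R^d$ be the grid of mesh $D^{-2}$ in the cube $Q=[0,D^2)^D$. If $G$ has an $\epsilon$-approximate soft family on $\Gamma$ with $s$ buckets, then $\ln s\ge cD^{1/4}-C$, where $c,C>0$ are absolute constants.*

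*Proof.* We may assume that $D$ is large. Only finitely many expectations are constrained, so by Carathéodory's theorem we may assume that the family has finite support.

Extend each $h$ to $Q$ by rounding down to $\Gamma$, and by zero outside $Q$. Let $\Omega$ consist of the pairs $(h,i)$, where $i$ is a bucket used by $h$. Give $(h,i)$ the weight $\Pr[h]/\mathrm{vol}(\sqrt{2D}\,Q)$, and set
$$f(x,(h,i))=h(x/\sqrt{2D})_i .$$
Then $0\le f\le1$ and $\|f\|_1\le s$. Moreover,
$$H(\tau):=\langle f,P_\tau f\rangle=\mathbb E\big[h(X)\cdot h(X+\sqrt{\tau/D}\,Z)\big],$$
where $X$ is uniform in $Q$.

Let $\tau\le2$. The second point leaves $Q$ with probability at most $\sqrt{\tau/D}\,\mathbb E\|Z\|_1/D^2=O(D^{-3/2})$. Rounding moves a point by at most $D^{-3/2}$, and $G$ is $1$-Lipschitz in each argument. Since $\epsilon\le1/D$,
$$H(\tau)=\mathbb Ee^{-\tau\|Z\|^2/D}+O(1/D)=(1+2\tau/D)^{-D/2}+O(1/D)=e^{-\tau}+O(1/D).$$
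For $u=P_1f$ we get $\|u\|_2^2=H(2)\ge1/8$ and $\|u\|_1=\|f\|_1\le s$, so $M\le8s$. Also
$$\|P_1f-e^{-1}f\|_2^2=H(2)-2e^{-1}H(1)+e^{-2}H(0)=O(1/D).$$
For $\lambda\ge0$ we have $|1-\lambda|e^{-\lambda}\le2|e^{-\lambda}-e^{-1}|$, because $|z|\le2|e^z-1|$ for $z\ge-1$. By Plancherel's theorem,
$$\|\Delta u+u\|_2\le2\|P_1f-e^{-1}f\|_2=O(D^{-1/2}).$$
Lemma 2.3 now gives $2\ln(8s)+100=\Omega(D^{1/4})$. □

### 2.4 Some families of soft kernel hash functions

We describe three families for $G$. Throughout, $0<\epsilon<1/2$, and the notation is local to each family. The proofs are in the appendix.

**Arbitrary dimension.** Let $L$ be the least power of two exceeding $C_0\epsilon^{-1/4}$, for a large absolute constant $C_0$. Put $t=L^3$ and $m=L^4$. A *block* is a dyadic interval $b\subseteq[t]$. If $|b|\ge2$, its halves are denoted $b'$ and $b''$. For $\xi\in\mathbb R^t$, write $\xi_b=\sum_{j\in b}\xi_j$.

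The *Haar forms* are $\xi_{[t]}$ and the $t-1$ differences $\xi_{b'}-\xi_{b''}$. Their coefficient vectors are orthogonal. Fix a standard smooth bump $w:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $Z\sim N(0,I_t)$ and $\mathbf 1=(1,\dots,1)$, define
$$\varphi(\xi)=\prod_{\text{Haar forms }\ell}w\big(\ell(\xi)/L\big),\qquad\zeta=\mathbb E\varphi(Z)^2,$$
$$f(z)=\zeta^{-1/2}e^{z_{[t]}/2-t/4}\varphi(z-\mathbf 1),\qquad n=\mathbb E\|\nabla f(Z)\|^2 .$$
Set $A=\lceil2te^L/\zeta\rceil$, $q=\sqrt e/A$ and $s=\lceil15L^7e^L/q\rceil$. The buckets are the words in $[A]^t$, and $h$ is chosen as follows.

1. *Map to a sphere*, as in [15]. Draw $a_1,\dots,a_m\sim N(0,\frac2nI_d)$ and let $\bar x=m^{-1/2}(\cos (a_i\cdot x),\sin (a_i\cdot x))_{i\le m}$.
2. *Scores.* Draw $g_{j,i}\sim N(0,I_{2m})$ for $j\in[t]$ and $i\in[A]$. A word $c\in[A]^b$ has scores $\xi_j(x,c)=g_{j,c_j}\cdot\bar x-1$, for $j\in b$.
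3. *A random code.* For each block with $|b|\ge2$, draw uniform numbers $V_{b,j,i}\in[0,1)$. A word *passes the test of $b$* if the fractional part of $\sum_{j\in b}V_{b,j,c_j}$ is less than $q$. A word on $b$ is a *codeword* if it passes the tests of all $|b|-1$ non-singleton blocks contained in $b$.
4. *Lists.* Let $\Lambda_b(x)$ be the set of codewords $c$ on $b$ such that $|\xi_\beta(x,c)|\le L$ for all blocks $\beta\subseteq b$. If some list has more than $s$ words, set $h(x)=0$. Otherwise $h(x)$ is supported on $\Lambda_{[t]}(x)$, with
$$h(x)_c=\sqrt{q/\zeta}\;e^{\xi_{[t]}/2}\varphi(\xi),\qquad\xi=\xi(x,c).\tag{6}$$

**Lemma 2.5.** *For every $d$, this is an $\epsilon$-approximate soft family for $G$ on $\mathbb R^d$ with $s=\exp(O(\epsilon^{-1/4}))$ buckets. The function $h$ can be sampled and evaluated in time $O(d/\epsilon)+\exp(O(\epsilon^{-1/4}))$.*

The same bound on $s$ holds for any mixture of Gaussian kernels, by first rescaling the space at random. By Schoenberg's theorem [16], these mixtures are exactly the continuous radial kernels with $K(x,x)=1$ that are positive definite in every dimension.

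**Bounded dimension.** Here the buckets are thin spherical shells. Their radii are distributed so as to cancel the error caused by their thinness. Let
$$n=\lceil\log_2(1/\epsilon)\rceil+C_0,\qquad B=C_0n(\sqrt d+n),\qquad T=2\sqrt{Bn},$$
for a large integer constant $C_0$. The proof constructs a polynomial $P$ with values in $[\frac12,\frac32]$ on $[-\frac12,\frac12]$. Let $\bar P$ equal $P$ on that interval and $0$ elsewhere. Let $\mu$ be the measure on pairs $(z,a)\in\mathbb R^d\times\mathbb R$ with density
$$(4/\pi)^{d/2}(2\pi B)^{-1/2}e^{-a/2}\,\bar P\big(4(a-d)/B\big).$$
The buckets are the points of a Poisson process with intensity $e^{T/2}\mu$. With $\xi=8\|x-z\|^2-a$, put
$$f_x(z,a)=\exp\big(-\xi/4-\xi^2/(4B)\big).$$
The point $x$ gives the bucket $(z,a)$ the weight $e^{-T/4}f_x(z,a)$ if $|\xi|\le T$, and $0$ otherwise. If more than $s=\lceil2^{n+1}e^{T+2n}\rceil$ weights are nonzero, set $h(x)=0$.

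**Lemma 2.6.** *For a suitable $P$, this is an $\epsilon$-approximate soft family for $G$ on $\mathbb R^d$, with $\ln s=O(d^{1/4}\ln(1/\epsilon)+\ln^{3/2}(1/\epsilon))$.*

We make no claim about the evaluation time of this family.

**Two different maps.** Let $n$ be the least even integer with $2^{-n}\le\epsilon$, and let $m=64n$. For $j\in[m]$, draw $a_j\sim N(0,\frac2nI_d)$ and a uniform $b_j\in[0,2\pi)$, and put $z_j(x)=\cos(a_j\cdot x+b_j)$. Let $\kappa(x)$ be the average of $\prod_{j\in J}z_j(x)$ over all $n$-element sets $J\subseteq[m]$. Let $\chi(x)$ be the indicator that $z_j(x)\ge2/3$ for all $j$.

The number $\alpha=\mathbb E[\chi(x)\kappa(x)]$ does not depend on $x$. Take $s=\lceil2/\alpha\rceil$. Let all $s$ coordinates of $h(x)$ equal $\chi(x)$, and let all $s$ coordinates of $h'(y)$ equal $(\kappa(y)+3^{-n})/(\alpha s)$.

**Lemma 2.7.** *The maps $h,h'$ take values in $[0,1]^s$, where $s=\epsilon^{-O(1)}$. For all $x,y\in\mathbb R^d$, we have $0\le\mathbb E[h(x)\cdot h'(y)]-G(x,y)\le\epsilon$.*

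## A Proofs for the families from Section 2.4

Throughout, $r=\|x-y\|$.

*Proof of Lemma 2.5.* Norms of functions are in $L_2$ of the standard Gaussian measure. For a nonzero smooth compactly supported $g$, let $N_g$ be the random integer for which $\Pr[N_g=j]$ is the fraction of $\|g\|^2$ in Hermite degree $j$. We use the following standard facts [13, Ch. 11].

- If $Z,Z'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb Eg(Z)g(Z')=\|g\|^2\,\mathbb E\rho^{N_g}$.
- The operator $\mathcal N=-\Delta+z\cdot\nabla$ multiplies the degree-$j$ part by $j$. Hence $\|(\mathcal N-a)g\|^2=\|g\|^2\,\mathbb E(N_g-a)^2$ and $\|\nabla g\|^2=\|g\|^2\,\mathbb EN_g$.
- For a product of functions of orthogonal linear forms, the degree is the sum of the independent degrees of the factors.

*Step 1: the window $\varphi$.* A Haar form on a block of size $\lambda L^2$ contributes the factor $w_\lambda(\tau)=w(\sqrt\lambda\,\tau)$, where $\tau$ is standard Gaussian. Here $\lambda\le L$ is a power of two, possibly with negative exponent. At most $2L/\lambda$ forms share a given $\lambda$.

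We have $\|w_\lambda\|^2\ge p_\lambda:=\Pr[|\tau|\le1/(2\sqrt\lambda)]$. For $\lambda\ge1$, $p_\lambda\ge1/(3\sqrt\lambda)$. For $\lambda\le1$, $p_\lambda\ge1/3$, and the fourth moment gives $1-p_\lambda\le48\lambda^2$. Therefore
$$\ln(1/\zeta)\le\sum_\lambda\frac{2L}\lambda\cdot O\big(\min\{\lambda^2,\sqrt\lambda\}\big)=O(L).$$
It follows that $A$, $1/q$ and $s$ are all $e^{O(L)}$.

Next, $\mathcal Nw_\lambda=-\lambda w''(\sqrt\lambda\tau)+\sqrt\lambda\tau\,w'(\sqrt\lambda\tau)$. For $\lambda\ge1$, this is $O(\lambda)$ and is supported on a set of measure at most $2p_\lambda$. For $\lambda\le1$, it is $O(\lambda(1+\tau^2))$, since $|w'(z)|=O(|z|)$. In both cases $\|\mathcal Nw_\lambda\|=O(\lambda)\|w_\lambda\|$. Thus
$$\operatorname{Var}N_\varphi\le\sum_\lambda\frac{2L}\lambda\cdot O(\lambda^2)=O(L^2).$$

Finally, $\xi_{b'}$ and $\xi_{b''}$ equal $\frac12(\xi_b\pm(\xi_{b'}-\xi_{b''}))$. By induction from the root,
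$$\varphi(\xi)\ne0\quad\Longrightarrow\quad|\xi_b|\le L\ \text{ for every block }b.\tag{7}$$

*Step 2: the degree of $f$ is concentrated.* The map $Jg(z)=e^{z_{[t]}/2-t/4}g(z-\mathbf 1)$ is an isometry, and $f=\zeta^{-1/2}J\varphi$. So $\|f\|=1$ and $\mathbb EN_f=n$. Direct differentiation gives
$$\mathcal NJ\varphi=J\big[(t/4+\xi_{[t]}/2)\varphi+\mathcal N\varphi\big].$$
With $n_0=t/4+\mathbb EN_\varphi\ge t/4$, we obtain from (7)
$$\|(\mathcal N-n_0)f\|\le L/2+(\operatorname{Var}N_\varphi)^{1/2}=O(L).$$
Hence $\operatorname{Var}N_f=O(L^2)$ and $n\ge t/4-O(L)\ge L^3/8$. That is,
$$\operatorname{Var}(N_f/n)=O(L^{-4}).\tag{8}$$

*Step 3: the kernel without the cap on list sizes.* Let $\tilde h(x)_c$ be given by (6) for every codeword $c\in[A]^t$, and let it be $0$ for other words. By (7), $\tilde h(x)$ is supported on $\Lambda_{[t]}(x)$, so $h(x)$ is either $\tilde h(x)$ or $0$. The squared weights are at most $qe^L/\zeta\le1/t$, so the weights lie in $[0,1]$.

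On codewords, $\tilde h(x)_c=\sqrt q\,e^{-t/4}f(\xi(x,c)+\mathbf 1)$. A word is a codeword with probability $q^{t-1}$, independently of the scores. Given $\rho=\bar x\cdot\bar y$, the vectors $\xi(x,c)+\mathbf 1$ and $\xi(y,c)+\mathbf 1$ are $\rho$-correlated standard Gaussians. Since $(Aq)^te^{-t/2}=1$,
$$\mathbb E[\tilde h(x)\cdot\tilde h(y)]=\mathbb E\rho^{N_f},$$
where $\rho$ and $N_f$ are independent.

For $x=y$ this equals $1$, so let $r>0$. The variable $\rho$ is an average of $m$ independent cosines. Its mean is $\rho_0=e^{-r^2/n}$, and its variance is $(1-\rho_0^2)^2/(2m)\le2(1-\rho_0)^2/m$. For every integer $N\ge0$,
$$\big|\rho^N-\rho_0^N-N\rho_0^{N-1}(\rho-\rho_0)\big|=(\rho-\rho_0)^2\Big|\sum_{j=0}^{N-2}(j+1)\rho_0^j\rho^{N-2-j}\Big|\le\frac{(\rho-\rho_0)^2}{(1-\rho_0)^2}.$$
So $\mathbb E\rho^{N_f}$ is within $2/m$ of $\mathbb Ee^{-r^2X}$, where $X=N_f/n$ is nonnegative and has mean $1$. By Taylor's formula,
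$$0\le\mathbb Ee^{-r^2X}-e^{-r^2}=\mathbb E\Big[(X-1)^2\int_0^1r^4\tau\,e^{-r^2(\tau+(1-\tau)X)}d\tau\Big]\le\operatorname{Var}X.$$
By (8), $\mathbb E[\tilde h(x)\cdot\tilde h(y)]=e^{-r^2}+O(L^{-4})$, uniformly in $r$.

*Step 4: the cap rarely matters.* Fix $c^*\in[A]^t$. Let $\mathbb E^*$ denote expectation conditioned on the $a_i$, on the vectors $g_{j,c^*_j}$, and on $c^*$ being a codeword. This information determines $\tilde h(x)_{c^*}\tilde h(y)_{c^*}$. Define
$$M_b=\sum_{c\in\Lambda_b(x)}qe^{\xi_b(x,c)}.$$
Each term lies between $qe^{-L}$ and $1/t$. For a singleton block, $\mathbb E^*M_b\le1/t+Aqe^{-1/2}=1+1/t$.

For a larger block, $\Lambda_b(x)\subseteq\Lambda_{b'}(x)\times\Lambda_{b''}(x)$. Under the conditioning, the two smaller lists and the test of $b$ remain mutually independent. A word other than the restriction of $c^*$ still passes this test with probability $q$, because its sum contains a uniform variable that the sum for $c^*$ does not. Hence
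$$\mathbb E^*M_b\le1/t+\mathbb E^*M_{b'}\cdot\mathbb E^*M_{b''}.$$
By induction, $\mathbb E^*M_b\le(1+1/t)^{2|b|-1}\le e^2$, and so $\mathbb E^*|\Lambda_b(x)|\le e^{L+2}/q$.

There are fewer than $2t$ blocks. By Markov's inequality, the conditional probability that some list of $x$ has more than $s$ words is at most $2te^{L+2}/(qs)\le L^{-4}$. The same holds for $y$. Summing over $c^*$,
$$0\le\mathbb E[\tilde h(x)\cdot\tilde h(y)]-\mathbb E[h(x)\cdot h(y)]\le2L^{-4}\,\mathbb E[\tilde h(x)\cdot\tilde h(y)]\le2L^{-4}.$$
The total error is $O(L^{-4})$, which is at most $\epsilon$ when $C_0$ is large.

*Running time.* Sampling the $a_i$ and computing $\bar x$ take time $O(dm)=O(d/\epsilon)$. The other random tables have size $e^{O(L)}$. We build the lists from the leaves up, trying all pairs from the two halves and stopping as soon as a list is too long. This takes time $(A+s^2)\,\mathrm{poly}(L)=e^{O(L)}$. □

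*Proof of Lemma 2.6.* We first compute the kernel of the untruncated functions $f_x$. Write $z=(x+y)/2+Z/\sqrt8$, with the first axis along $x-y$. The values of $\xi$ at $x$ and $y$ are $\|Z\|^2+2r^2-a\pm\sqrt8\,rZ_1$. With $p=8r^2/B$,
$$f_xf_y\,e^{-a/2}=\exp\Big(-r^2-\frac{\|Z\|^2}2-\frac{pZ_1^2}2-\frac{(a-\|Z\|^2-2r^2)^2}{2B}\Big).$$
Substitute $a=\|Z\|^2+2r^2+\sqrt BZ_0$ and rescale $Z_1$. This gives
$$\int f_xf_y\,d\mu=e^{-r^2}\,\frac{\mathbb E\bar P(p+Y_p)}{\sqrt{1+p}},\qquad Y_p=\frac4B\Big(\sqrt BZ_0+\frac{Z_1^2}{1+p}+\sum_{j=2}^dZ_j^2-d\Big),\tag{9}$$
where $Z_0,\dots,Z_d$ are now independent standard Gaussians. We choose $P$ to make the fraction in (9) nearly $1$.

*Choice of $P$.* On power series in $p$, use the submultiplicative norm $\|\sum c_jp^j\|=\sum|c_j|2^{-j}$. Let $Y=\|Y_p\|$. Since $\|1/(1+p)\|=2$,
$$4nY\le\frac{16|Z_0|}{\sqrt{C_0}}+\frac{32Z_1^2}{C_0}+\frac{16}{C_0}\cdot\frac{|\sum_{j\ge2}Z_j^2-d|}{\sqrt d}.$$
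The three random variables on the right have exponential tails, uniformly in $d$. So $\mathbb Ee^{4nY}\le5/4$ when $C_0$ is large.

For $j\le n$ we have $\|(p+Y_p)^j-p^j\|\le2^{-j}(e^{2nY}-1)$. Hence every polynomial $P$ of degree at most $n$ satisfies
$$\|\mathbb EP(p+Y_p)-P\|\le\|P\|/4.$$
Let $\Pi$ denote truncation to degree $n$. On these polynomials, the operator $\mathcal TP=\Pi\,\mathbb EP(p+Y_p)$ fixes constants and has $\|\mathcal T-I\|\le1/4$. It is therefore invertible, and we define $P=\mathcal T^{-1}\Pi\sqrt{1+p}$. Then
$$\|P-1\|\le\tfrac43\|\sqrt{1+p}-1\|=\tfrac43(1-2^{-1/2})<\tfrac12,$$
so $\frac12\le P\le\frac32$ on $[-\frac12,\frac12]$, as required.

*The error in (9).* Suppose first that $p\le1/4$. The series $\mathbb EP(p+Y_p)-\sqrt{1+p}$ has norm at most $4$ and has no terms of degree at most $n$. Its value is therefore $O(2^{-n})$. For $|\tau|>1/2$ we have $|P(\tau)|\le\frac32(2|\tau|)^n$. So replacing $P$ by $\bar P$ changes the expectation by at most
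$$\tfrac32\,\mathbb E(\tfrac12+2Y)^n\le\tfrac32\,2^{-n}\,\mathbb Ee^{4nY}=O(2^{-n}).$$
If $p>1/4$, then $r^2>B/32\ge n$, and both (9) and $e^{-r^2}$ are $O(2^{-n})$. In all cases, (9) equals $e^{-r^2}+O(2^{-n})$.

*Truncation.* The computation above with $r=0$ shows that $f_x^2\,d\mu$ is at most $\frac32$ times a probability measure under which $\xi\sim N(0,B)$. Thus the part of $f_x$ with $|\xi|>T$ has norm $O(e^{-n})$ in $L_2(\mu)$. Removing it changes scalar products by $O(e^{-n})$.

Where $|\xi|\le T$, we have $e^{-T/2-2n}\le f_x^2\le e^{T/2}$. So the weights lie in $[0,1]$, and the expected number of buckets of $x$ is at most $\frac32e^{T+2n}\le2^{-n}s$.

Finally, we use the Mecke equation [10, Thm. 4.1]. It states that a Poisson process $\eta$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{b\in\eta}g(b,\eta)=\int\mathbb Eg(b,\eta\cup\{b\})\,d\nu(b)$$
for measurable $g\ge0$. Without the cap, it shows that the expected scalar product is the integral of the product of the truncated functions $f_x,f_y$ against $\mu$. Together with Markov's inequality, it shows that the cap removes at most a fraction $2\cdot2^{-n}$ of this value.

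The total error is $O(2^{-n})$, with a constant independent of $C_0$, and so is at most $\epsilon$. Also $\ln s=O(T+n)=O(nd^{1/4}+n^{3/2})$. □

*Proof of Lemma 2.7.* We first show that $\kappa\ge-3^{-n}$, using the classical bound on the roots of Krawtchouk polynomials. Since $\kappa$ is multilinear in $z\in[-1,1]^m$, it suffices to consider $z\in\{-1,1\}^m$.

Let $\sigma=\sum_jz_j$, and let $p_i$ be $i!$ times the $i$-th elementary symmetric polynomial in $z$. Then $p_0=1$, $p_1=\sigma$ and
$$p_{i+1}=\sigma p_i-i(m-i+1)p_{i-1}.$$
So $p_n$, as a polynomial in $\sigma$, is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries in $[0,\sqrt{nm}]=[0,8n]$. Since $n$ is even, $p_n=\prod_{i\le n/2}(\sigma^2-\sigma_i^2)$, with real $\sigma_i$ and $|\sigma_i|\le16n$. This is nonnegative for $|\sigma|\ge16n$, and is at most $(16n)^n$ in absolute value otherwise. Therefore
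$$\kappa=\frac{p_n}{m(m-1)\cdots(m-n+1)}\ge-(16/63)^n\ge-3^{-n}.$$
As also $\kappa\le1$ and $\alpha s\ge2$, the coordinates of $h'$ lie in $[0,1]$.

The phases $a_j\cdot x+b_j$ modulo $2\pi$ are uniform and independent of the $a_j$. Given these phases, the $z_j(y)$ are independent, with means $e^{-r^2/n}z_j(x)$. So $\kappa(y)$ has conditional mean $e^{-r^2}\kappa(x)$, and
$$\mathbb E[h(x)\cdot h'(y)]=e^{-r^2}+3^{-n}\,\mathbb E\chi(x)/\alpha .$$
When $\chi(x)=1$ we have $\kappa(x)\ge(2/3)^n$. Hence $\alpha\ge(2/3)^n\,\mathbb E\chi(x)$, and the last term lies in $[0,2^{-n}]$. Finally, $\mathbb E\chi(x)=(\arccos(2/3)/\pi)^m\ge4^{-m}$, so $s=2^{O(n)}=\epsilon^{-O(1)}$. □
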